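# Exact limits on the synergy of two assortative edge types in the labeled stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several edge types follow one pattern of densely connected module pairs, their contributions to the Kesten–Stigum threshold add up. We ask what replaces this rule for the information-theoretic threshold when the strengths of the types are prescribed and the pattern is arbitrary. We consider sparse graphs, equally sized modules, and regular patterns. For two assortative types, we determine all attainable phase diagrams, up to a common scale of the degrees and an arbitrarily small error. The undetectable region is monotone in two explicit linear functions of the degrees, and every nontrivial bounded region with this property occurs. This gives the best constants by which two types can exceed, or fall short of, the sum of their parts. For any number of assortative types, we also determine when one choice of degrees is at least as good as another for every pattern. The extremal patterns have very many modules, and our tests are not efficient.

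## I. INTRODUCTION

The aim of graph clustering is to infer hidden modules from the edges of a graph. Its standard benchmark is the stochastic block model (SBM) [1]. A sparse SBM has a detectability threshold, below which the planted modules cannot be inferred [2,3]. With many modules, exhaustive search can succeed below the Kesten–Stigum (KS) bound, where belief propagation fails [4]. The information-theoretic threshold is then the harder of the two to describe.

In the labeled SBM, the edges come in several types [5]. Kawamoto [6] studied the case in which all types share an indicator matrix $W$ of densely connected module pairs and differ in their average degrees $c_\alpha$ and strengths $\theta_\alpha$. With correctly known parameters, his stability threshold depends only on $\sum_\alpha c_\alpha\theta_\alpha^2$, whatever $W$ is. He then considered adding a new edge type to a graph that is too sparse, and found that this can hurt the expectation–maximization algorithm.

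We ask how much the new type can help an observer who has no computational limit. More precisely, given the strengths of two types, which regions of the $(c_1,c_2)$-plane are the undetectable region of some $W$?

For two symmetric modules, the threshold is the additive one [5,7,8], and related additive thresholds are known for multilayer models with covariates [9,10]. At diverging degrees, multiple networks are described by Gaussian channels [11], whose mutual information is concave in the signal-to-noise ratios [12]. The closest earlier work is that of Kireeva and Mourrat [13]. They showed that this concavity fails for the channels arising in the sparse SBM, but did not study the effect on thresholds. Polyanskiy and Wu [14] gave a sufficient condition, the less noisy order, for comparing two edge channels. To our knowledge, the phase diagrams available at prescribed strengths have not been determined.

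In this study, we determine them for equally sized modules, regular $W$, and two assortative types with $0<\theta_2<\theta_1\le1$. Let $\phi(t)=t\log t-t+1$. The slope $-dc_2/dc_1$ of the phase boundary must lie between

$$
\frac{\theta_1}{\theta_2}\qquad\text{and}\qquad\frac{\phi(1-\theta_1)}{\phi(1-\theta_2)}. \tag{1}
$$

Up to scale and an arbitrarily small error, there is no other constraint (Theorem 1). Let $\kappa>1$ be the second number divided by the first, and let $c_\alpha^*$ be the threshold of type $\alpha$ alone. On the phase boundary, the additive rule $c_1/c_1^*+c_2/c_2^*=1$ is replaced by

$$
\frac{2}{1+\sqrt\kappa}\le\frac{c_1}{c_1^*}+\frac{c_2}{c_2^*}\le\frac{2\sqrt\kappa}{1+\sqrt\kappa}, \tag{2}
$$

and neither constant can be improved (Theorem 3).

Section II defines the model, and Sec. III derives the constraint (1). In Sec. IV, we construct patterns that show it to be the only one, and in Sec. V we locate their thresholds. Section VI gives the classification and a comparison theorem for any number of types. Section VII proves Eq. (2), and Sec. VIII summarizes. Two standard tools are proved in the appendices.

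## II. LABELED SBM

Each of $N$ vertices receives an independent uniform module $\sigma_i\in\{1,\dots,q\}$. A *pattern* is a symmetric $q\times q$ matrix $W$ with entries in $\{0,1\}$, whose rows all have the same mean $\Omega\in(0,1)$. For each pair $i<j$ and each type $\alpha\in\{1,\dots,p\}$, the graph $G$ has an independent Poisson number of edges with mean $c_\alpha K_\alpha(\sigma_i,\sigma_j)/N$, where

$$
K_\alpha(\sigma,\sigma')=1-\theta_\alpha+\theta_\alpha W_{\sigma\sigma'}/\Omega .
$$

In the notation of Ref. [6], $\theta_\alpha=\Omega\Delta c_\alpha/c_\alpha=(x_\alpha-\Omega)/(1-\Omega)$. We always assume $0<\theta_\alpha\le1$, which is what we mean by *assortative*. An edge is then *genuine* with probability $\theta_\alpha$, in which case it joins a pair with $W=1$. Otherwise it is placed at random. All parameters are known and stay fixed as $N\to\infty$.

Let $P$ be the law of $G$, and let $Q$ be its law when every $K_\alpha$ is replaced by $1$. Their Kullback–Leibler divergence is

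$$
D_N(c)=\frac{N-1}{2}\sum_\alpha c_\alpha\,\mathbb E\,\phi\big(K_\alpha(\sigma_1,\sigma_2)\big)-I(\boldsymbol\sigma;G). \tag{3}
$$

We call $c=(c_1,\dots,c_p)$ *undetectable* if $D_N(c)=o(N)$, and *detectable* otherwise. Section III A relates this to inference of the modules; see also Ref. [15].

The undetectable region is bounded, because $I(\boldsymbol\sigma;G)\le N\log q$. It contains every $c$ with $\sum_\alpha c_\alpha<1$, by Appendix A. Forbidding multiple edges, as in Ref. [6], makes no difference: the two versions can be coupled to differ on $O(1)$ pairs in expectation, which changes Eq. (3) by $O(\log N)$.

## III. COMPARISON OF EDGE TYPES

### A. Derivative of the divergence

We start from a Poisson form of the relation between information and estimation [15–17]. Define

$$
Z=\frac{\mathbb E[W_{\sigma_1\sigma_2}\mid G]}{\Omega}-1\ge-1,\qquad \ell_z(c)=\sum_\alpha c_\alpha\,\phi(1+\theta_\alpha z).
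$$

Raise $c_\alpha$ by $\delta$ by superposing an extra graph $G'$. Under both $P$ and $Q$, the pair $(G,G')$ is obtained from the union by the same random splitting. Keeping the two graphs apart therefore does not change the divergence.

Given $G$, the graph $G'$ is a single edge on the pair $ij$ with probability $\delta\,\mathbb E[K_\alpha(\sigma_i,\sigma_j)\mid G]/N+O(\delta^2)$. Outcomes with several edges contribute $o(\delta)$ to the divergence. The chain rule gives

$$
\frac{\partial D_N}{\partial c_\alpha}=\frac{N-1}{2}\,\mathbb E\,\phi(1+\theta_\alpha Z). \tag{4}
$$

The right-hand side is continuous in $c$. By Jensen's inequality, it is also nondecreasing in each degree. Hence, with $Z$ evaluated at $c$,

$$
D_N(c)\le\frac{N-1}{2}\,\mathbb E\,\ell_Z(c)\le\frac{D_N((1+\delta)c)}{\delta}\qquad(\delta>0). \tag{5}
$$

Away from the phase boundary, undetectability thus means that $Z\to0$ in probability. That is, $G$ gives no information on whether two vertices lie in densely connected modules.

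Along the segment from $c$ to $c'$, Eq. (4) gives the derivative $\frac{N-1}{2}\mathbb E[\ell_Z(c')-\ell_Z(c)]$. We conclude that

$$
\ell_z(c)\le\ell_z(c')\ \text{ for all }z\ge-1\quad\Longrightarrow\quad D_N(c)\le D_N(c'). \tag{6}
$$

### B. The two extreme functions

Define

$$
u(c)=\sum_\alpha\theta_\alpha c_\alpha,\qquad v(c)=\ell_{-1}(c).
$$

The first is the average number of genuine edges at a vertex. The second measures the evidence that the edges give against a pair with $W=0$.

Let $p=2$ and $\theta_2<\theta_1$. By convexity, $\phi(1+\theta z)/\theta$ is nondecreasing in $\theta$. Next, $\phi(1+\theta z)$ and $\phi(1-\theta)$ both vanish at $\theta=0$, together with their first derivatives in $\theta$. The ratio of their second derivatives is $z^2(1-\theta)/(1+\theta z)$, which is nonincreasing in $\theta$ when $z\ge-1$. By the monotone form of l'Hôpital's rule, applied twice, $\phi(1+\theta z)/\phi(1-\theta)$ is nonincreasing too.

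For $z\neq0$, the ratio $\phi(1+\theta_1z)/\phi(1+\theta_2z)$ therefore lies between the two numbers in Eq. (1). So every $\ell_z$ is a nonnegative combination of $u$ and $v$. Write $c\preceq c'$ when $u(c)\le u(c')$ and $v(c)\le v(c')$. Equation (6) now gives the following.

**Proposition 1.** *For $p=2$ and every pattern, $c\preceq c'$ implies $D_N(c)\le D_N(c')$.*

## IV. CONSTRUCTION OF THE PATTERN

For the converse, we need a pattern that is detectable only when two linear functions of the degrees both exceed their thresholds. In this section and the next, $p$ is arbitrary.

**Proposition 2.** *Fix the strengths, numbers $U_k,V_k>0$ and rational $z_k\ge-1$ for $k=1,\dots,J$, and finite sets $\mathcal S_+,\mathcal S_-\subset[0,\infty)^p$. Assume that*

- *each $s\in\mathcal S_+$ has, for some $k$, both $u(s)>U_k$ and $\ell_{z_k}(s)>V_k$;*
- *each $s\in\mathcal S_-$ has, for every $k$, either $u(s)<U_k$ or $\ell_{z_k}(s)<V_k$.*

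*Then there are a pattern $W$ and a scale $T>0$ with the following properties.*

- *For $s\in\mathcal S_+$, the point $Ts$ is detectable, and some test has error $e^{-N}$ under $Q$ and $o(1)$ under $P$.*
- *For $s\in\mathcal S_-$, the point $Ts$ is undetectable, and $I(\sigma_1,\sigma_2;G)\to0$.*

Each vertex will hold many *blocks*. A block is a noisy codeword, locked by a key that is shared as in Shamir's scheme [18]. It takes $r$ genuine edges to open the lock, and we arrange that about $(u/U_k)^r$ blocks of kind $k$ open at each vertex. An open block differs from noise only if the information $\ell_{z_k}$ exceeds the message length $V_k$. An $(r+1)$th share would expose a block by itself, so we make the shares rare.

### A. Blocks

Choose a prime $L>1+\max_kz_k$. Define densities relative to the uniform law on $\mathbb F_L$ by

$$
\nu_k(0)=1+z_k,\qquad \nu_k(y)=1-\frac{z_k}{L-1}\quad(y\ne0),\qquad f_{k\alpha}=1-\theta_\alpha+\theta_\alpha\nu_k .
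$$

Let

$$
\tilde\ell_k(s)=\sum_\alpha s_\alpha\sum_{y\in\mathbb F_L}f_{k\alpha}(y)\log f_{k\alpha}(y)=\sum_\alpha s_\alpha\sum_{y\in\mathbb F_L}\phi\big(f_{k\alpha}(y)\big).
$$

Then $\tilde\ell_k(s)=\ell_{z_k}(s)+O(1/L)$. We can therefore fix $L$ and $\gamma>0$ so that the hypotheses hold with a margin:

$$
\begin{aligned}
s\in\mathcal S_+:&\quad u(s)\ge e^{\gamma}U_k\ \text{ and }\ \tilde\ell_k(s)\ge V_k+3\gamma\quad\text{for some }k,\\
s\in\mathcal S_-:&\quad u(s)\le e^{-\gamma}U_k\ \text{ or }\ \tilde\ell_k(s)\le V_k-3\gamma\quad\text{for every }k.
\end{aligned} \tag{7}
$$

The remaining parameter is a large integer $r$, which is fixed before $N\to\infty$. Implicit constants do not depend on $r$. Let $F$ be the field with $L^{r^5}$ elements, and set

$$
Y=F\times\mathbb F_L,\qquad \lambda=L^{-r^2},\qquad m_k=\left\lceil\frac{r^4V_k}{\log L}\right\rceil,\qquad B_k=\left\lceil\frac{r!}{(\lambda U_k)^r}\right\rceil .
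$$

There are $B_k=e^{O(r^3)}$ blocks of kind $k$. Such a block has a uniform secret $(g,a,b)$. Here $g$ is a polynomial over $F$ of degree less than $r$, $a\in\mathbb F_L^{m_k}$, and $b\in\mathbb F_L$. Let $E_k$ be the $\mathbb F_L$-vector space of pairs $(g,a)$.

A block answers two kinds of queries with a value $y=(y^1,y^2)\in Y$.

- A *key query* is a point $\tau\in F$. The answer has $y^1=g(\tau)$ and a uniform $y^2$.
- A *code query* is a linear form $\psi$ on $E_k$. The answer has a uniform $y^1$ and $y^2=b+\psi(g,a)+\xi$, where $\xi$ has density $\nu_k$.

Averaged over the secret, every answer is uniform on $Y$.

Let $n=\max_k|E_k|$. Each block has $n\lambda$ *key slots*, divided equally among the key queries. It also has $nLr^4$ *code slots*, divided equally among the code queries. Number the slots of all blocks $1,\dots,H$.

A *table* $\zeta\in Y^H$ is generated by drawing independent secrets and answering the query of every slot with independent randomness. All probabilities are rational. So $\zeta$ is a function of a uniform variable $\omega$ on a finite set, with one independent component per block.

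### B. Modules

Let $R=2H+1$ and $T=R/n$. A module is a triple $\sigma=(\rho,y,\omega)$, consisting of a *name* $\rho\in\mathbb Z_R$, a *value* $y\in Y$, and the variable $\omega$. For $\sigma'=(\rho',y',\omega')$ with table $\zeta'$, define

$$
W_{\sigma\sigma'}=W_{\sigma'\sigma}=
\begin{cases}
\mathbf 1[y=\zeta'_l]&\text{if }\rho-\rho'=l\in\{1,\dots,H\},\\
\mathbf 1[y=y']&\text{if }\rho=\rho'.
\end{cases}
$$

For fixed names, averaging $W$ over $(y,\omega)$ at either endpoint gives $1/|Y|$. Hence $W$ is a pattern with $\Omega=1/|Y|$. Note that $\log(R|Y|)=O(r^6)$.

In the first case, an edge is *attached* to slot $l$ of the second vertex, and it *carries* the value of the first. In the second case, we call it a *tie*.

Take $c=Ts$ and write $|s|=\sum_\alpha s_\alpha$. As $N\to\infty$, each slot receives a Poisson number of type-$\alpha$ edges with mean $s_\alpha/n$. A genuine edge carries the table entry, and any other edge carries a uniform value. Each block therefore receives

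- a Poisson number of genuine key edges with mean $\lambda u(s)$;
- a Poisson number of code edges of type $\alpha$ with mean $Lr^4s_\alpha$, whose forms $\psi_e$ are independent and uniform.

Two edges of a block *collide* if they share a slot or a key query. The probability of a collision in a given block is $O(r^4/n+1/|F|)\le e^{-r^5/2}$.

Apart from collisions, the code edges of a block of kind $k$ carry $y_e^2=b+\psi_e(g,a)+\xi_e$, where the $\xi_e$ are independent with densities $f_{k\alpha_e}$. The sum $\sum_e\log f_{k\alpha_e}(\xi_e)$ is compound Poisson with bounded jumps, intensity $O(r^4)$, and mean $r^4\tilde\ell_k(s)$. By the Chernoff bound, there is $\gamma'>0$ such that

$$
\Pr\Big[\,\Big|\sum_e\log f_{k\alpha_e}(\xi_e)-r^4\tilde\ell_k(s)\Big|>\gamma r^4\Big]\le2e^{-\gamma'r^4}. \tag{8}
$$

## V. DETECTABILITY THRESHOLD

### A. Detectable phase

Let $s\in\mathcal S_+$, and let $k$ be as in Eq. (7). We use a first-moment test, as in Ref. [4].

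An *assignment* gives every vertex a name and a value. It is *balanced* if every pair in $\mathbb Z_R\times Y$ occurs $(1\pm N^{-1/3})N/(R|Y|)$ times. An assignment determines the slot and the carried value of every edge that is not a tie. Distinct blocks, including those of distinct vertices, use disjoint sets of vertex pairs.

Call a block of kind $k$ *explained* if some triple $(g,a,b)$ meets two conditions. First, $g(\tau_e)=y_e^1$ on $r$ key edges with distinct queries. Second,

$$
\prod_{\text{code edges }e}f_{k\alpha_e}\big(y_e^2-b-\psi_e(g,a)\big)\ge e^{r^4(V_k+2\gamma)}. \tag{9}
$$

Put $M=B_k(\lambda u(s))^r/r!$, so that $M\ge e^{\gamma r}$. The test accepts if some balanced assignment has at least $NM/2$ explained blocks.

Under $P$, the true assignment is balanced with high probability. A block has exactly $r$ genuine key edges with probability $e^{-\lambda u}(\lambda u)^r/r!$. Given this event, Eq. (8) and the rarity of collisions show that the true secret explains the block with probability tending to $1$ as $r\to\infty$. For large $r$, the expected number of explained blocks per vertex thus exceeds $3M/4$. The blocks are independent given the modules, and the module frequencies converge. By the law of large numbers, the test accepts with probability $1-o(1)$.

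Under $Q$, fix a balanced assignment and take $N$ large. In one block, the expected number of $r$-sets of key edges is at most $2(\lambda|s|)^r/r!$. Each such set with distinct queries determines $g$, and leaves $L^{m_k+1}\le L^2e^{r^4V_k}$ choices of $(a,b)$.

For a fixed triple, the product in Eq. (9) is independent of the key edges. Its mean tends to $1$, since the assignment is balanced and $f_{k\alpha}$ is a density. By Markov's inequality, the expected total number of explained blocks is at most

$$
NM\cdot4L^2\left(\frac{|s|}{u(s)}\right)^re^{-2\gamma r^4}\le\frac{NM}{2e^2}
$$

for large $r$. The blocks are independent, so at least $NM/2$ are explained with probability at most $e^{-NM/2}$.

There are $e^{O(r^6)N}$ assignments, whereas $M\ge e^{\gamma r}$. For large $r$, the test therefore accepts with $Q$-probability at most $e^{-N}$. Data processing gives $D_N\ge(1-o(1))N$.

### B. Undetectable phase

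Let $s\in\mathcal S_-$. By Appendix A, it suffices to work on the broadcast tree. We must show that the modules at depth $h$ carry vanishing information about $(y,\omega)$ at the root as $h\to\infty$, even when all names are known. We also reveal which key edges are genuine. The tree, its edge types, the names, and these marks form the *public data*, which are independent of $(y,\omega)$ at the root.

Consider a block with $d$ attached edges, counting the edge to the parent if it is attached there. Given the public data, draw the block and then the $d$ values that these edges carry. Let $\Delta$ be the total variation distance between the law of these values and the uniform law on $Y^d$.

This law is invariant under the translations induced by shifting the secret or the uniform coordinates of the answers. These translations act transitively on each single value. Consequently, after conditioning on any one value, the others are still at distance exactly $\Delta$ from uniform.

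We use a disagreement coupling [19]. Run two copies of the broadcast from different $(y,\omega)$ at the root, with the same public data. Initially, only the values of the root and of its children, and the blocks of the root, may disagree.

A disagreeing value at a vertex $i$ has two possible effects on a child $j$.

1. If $ij$ is a tie, the value of $j$ may disagree.
2. If $ij$ is attached to a block of $j$, that block may disagree. We couple its other $d-1$ values so that they all agree with probability at least $1-2\Delta$. The block affects nothing else below $j$.

Everything else is coupled identically.

The edges from $i$ to a given slot of its children have the same intensity $s_\alpha/n$ as the edges that a slot receives. By the Mecke formula for Poisson processes, the mean number of new disagreeing values produced by one disagreeing value is at most

$$
\mu=\frac{|s|}{n}+2\sum_{\text{blocks}}\mathbb E[d(d-1)\Delta], \tag{10}
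$$

where each block now receives the Poisson edges of Sec. IV B.

The public data in different subtrees are independent, and each step of a chain of disagreements descends at most two levels. The probability of a disagreement at depth $h$ is therefore at most $(1+T|s|)\sum_{m\ge(h-2)/2}\mu^m$. It remains to show that $\mu<1$.

Fix a block of kind $k$, and let $X$ be its number of genuine key edges. Set $r_k=r+1$ if $\tilde\ell_k(s)\le V_k-3\gamma$. Otherwise set $r_k=r$, in which case $u(s)\le e^{-\gamma}U_k$ by Eq. (7).

*Blocks with $X\ge r_k$.* We use $\Delta\le1$ and $\mathbf 1[X\ge r_k]\le\binom X{r_k}$. The Mecke formula gives

$$
B_k\,\mathbb E\big[d^2\,\mathbf 1[X\ge r_k]\big]\le B_k\frac{(\lambda u)^{r_k}}{r_k!}\,\mathbb E(d+r_k)^2=O(r^8)\left(\frac{u}{U_k}\right)^r\lambda^{r_k-r}.
$$

This tends to zero. For $r_k=r$, we have $(u/U_k)^r\le e^{-\gamma r}$. For $r_k=r+1$, the factor $\lambda=L^{-r^2}$ dominates.

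*Blocks with $X<r_k$.* Apart from collisions, the values on the key edges are exactly uniform, because $X\le r$. Given these values, $(g,a)$ is uniform on a set $\mathcal H$ of size $|F|^{r-X}L^{m_k}$, which does not depend on the code queries.

Let $t=\exp[r^4(\tilde\ell_k(s)+\gamma)]$. Then $t/|\mathcal H|\le e^{-2\gamma r^4}$. For $X<r$, this holds because $|F|=L^{r^5}$. For $X=r$, it holds because then $r_k=r+1$, so that $\tilde\ell_k(s)\le V_k-3\gamma$.

We apply Appendix B to the second coordinates of the code edges. Their first coordinates are uniform, and averaging over $b$ can only reduce the distance from uniform. Together with Eq. (8), this gives

$$
\mathbb E\big[\Delta\,\mathbf 1[X<r_k]\big]\le e^{-\gamma r^4}+2e^{-\gamma'r^4}+e^{-r^5/2},
$$

where the last term accounts for collisions. We have $\mathbb E\,d^4=O(r^{16})$, $\Delta\le1$, and $B_k=e^{O(r^3)}$. By the Cauchy–Schwarz inequality, these blocks also contribute a vanishing amount to Eq. (10).

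Thus $\mu\to0$ as $r\to\infty$. Since $\mathcal S_+$ and $\mathcal S_-$ are finite, one value of $r$ serves all their points. This proves Proposition 2. ∎

## VI. DETECTABILITY PHASE DIAGRAMS

### A. Two edge types

Call $\mathcal U\subset[0,\infty)^2$ *admissible* if it is bounded, contains a nonzero point, and contains $c$ whenever $c\preceq c'$ for some $c'\in\mathcal U$. Geometrically, its boundary is a curve from one axis to the other whose chords have slopes $-dc_2/dc_1$ in the range (1).

**Theorem 1.** *Let $p=2$ and $0<\theta_2<\theta_1\le1$.*

*(a) The undetectable region of every pattern is admissible.*

*(b) For every admissible $\mathcal U$ and every $\varepsilon\in(0,1)$, there are a pattern $W$ and $T>0$ such that $Ts$ is undetectable whenever $(1+\varepsilon)s\in\mathcal U$, and detectable whenever $(1-\varepsilon)s\notin\mathcal U$.*

*Proof.* Part (a) follows from Proposition 1 and Sec. II.

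For part (b), choose an integer $C$ with $\mathcal U\subset[0,C)^2$, and a grid in $[0,C]^2$ whose mesh is the reciprocal of a large integer. Let $\mathcal S_-$ be the grid points in $\mathcal U$, and let $\mathcal S_+=\{s^1,\dots,s^J\}$ be the others.

By admissibility, every $s\in\mathcal S_-$ has, for each $k$, either $u(s)<u(s^k)$ or $v(s)<v(s^k)$. Proposition 2 therefore applies with $z_k=-1$ and with $U_k,V_k$ slightly below $u(s^k),v(s^k)$.

It remains to pass from the grid to all points. The functions $u$ and $v$ have positive coefficients, and $\mathcal U$ contains a neighborhood of the origin. Take the mesh small.

If $(1+\varepsilon)s\in\mathcal U$, round $s$ up to a grid point $\bar s$. Either $\bar s$ lies in that neighborhood, or $\bar s\preceq(1+\varepsilon)s$. In both cases $\bar s\in\mathcal S_-$.

If $(1-\varepsilon)s\notin\mathcal U$, cap the coordinates of $s$ at $C$ and round down to $\underline s$. Either a coordinate of $\underline s$ equals $C$, or $(1-\varepsilon)s\preceq\underline s$. In both cases $\underline s\in\mathcal S_+$.

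Since $\underline s\preceq s\preceq\bar s$ in the respective cases, Proposition 1 completes the proof. ∎

The undetectable region can therefore be nonconvex for any two distinct strengths, however close they are. Its boundary can also approximate a zigzag between the two extreme slopes with any number of corners.

### B. Any number of edge types

For general $p$, the same construction shows that the comparison (6) cannot be improved.

**Theorem 2.** *Fix $\theta_1,\dots,\theta_p\in(0,1]$ and $s,s'\in[0,\infty)^p$. The following are equivalent.*

*(i) For every pattern and every $T>0$, if $Ts$ is detectable, then so is $Ts'$.*

*(ii) $\ell_z(s)\le\ell_z(s')$ for every $z\ge-1$.*

*Proof.* Equation (6) shows that (ii) implies (i). If (ii) fails, then by continuity it fails at a rational $z$. Apply Proposition 2 with $J=1$, $z_1=z$, $0<U_1<u(s)$, and $\ell_z(s')<V_1<\ell_z(s)$, taking $\mathcal S_+=\{s\}$ and $\mathcal S_-=\{s'\}$. ∎

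Coordinates may vanish, so this also compares entirely different collections of edge types. The less noisy order of Ref. [14] compares divergences between all pairs of input laws. Condition (ii) uses only the divergences from the prior.

## VII. SYNERGY OF EDGE TYPES

We return to $p=2$. Let $c_\alpha^*\in(0,\infty)$ be the supremum of the undetectable degrees when only type $\alpha$ is present. Put

$$
t_\alpha=\frac{c_\alpha}{c_\alpha^*},\qquad\kappa=\frac{\theta_2\,\phi(1-\theta_1)}{\theta_1\,\phi(1-\theta_2)}>1 .
$$

**Theorem 3.** *Let $0<\theta_2<\theta_1\le1$. For every pattern, $c$ is undetectable if $t_1+t_2<2/(1+\sqrt\kappa)$, and detectable if $t_1+t_2>2\sqrt\kappa/(1+\sqrt\kappa)$. The first constant cannot be increased, and the second cannot be decreased.*

*Proof.* In these coordinates, $u\propto t_1+At_2$ and $v\propto A't_1+t_2$, where $A=\theta_2c_2^*/(\theta_1c_1^*)$ and $AA'=\kappa$.

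We have $(t_1,t_2)\preceq(t_1+At_2,0)$ and $(t_1,t_2)\preceq(0,A't_1+t_2)$. A detectable point therefore satisfies

$$
t_1+At_2\ge1,\qquad A't_1+t_2\ge1 .
$$

Applied on the axes, these inequalities give $A,A'\ge1$. Adding them with weights $A'-1$ and $A-1$ gives

$$
(\kappa-1)(t_1+t_2)\ge A+A'-2\ge2(\sqrt\kappa-1).
$$

Likewise, $(t_1+t_2/A',0)\preceq(t_1,t_2)$ and $(0,t_1/A+t_2)\preceq(t_1,t_2)$. An undetectable point therefore satisfies $t_1+t_2/A'\le1$ and $t_1/A+t_2\le1$. Adding these with weights $1-1/A$ and $1-1/A'$ gives

$$
(1-1/\kappa)(t_1+t_2)\le2-1/A-1/A'\le2(1-1/\sqrt\kappa).
$$

This proves both bounds.

For sharpness, choose units on the two axes in which $u\propto t_1+\sqrt\kappa\,t_2$ and $v\propto\sqrt\kappa\,t_1+t_2$. The regions

$$
\{\min(t_1+\sqrt\kappa\,t_2,\ \sqrt\kappa\,t_1+t_2)\le1\},\qquad\{\max(t_1+\sqrt\kappa\,t_2,\ \sqrt\kappa\,t_1+t_2)\le\sqrt\kappa\}
$$

are admissible, and both meet each axis at $1$. Their corners lie at $t_1=t_2=1/(1+\sqrt\kappa)$ and at $t_1=t_2=\sqrt\kappa/(1+\sqrt\kappa)$, respectively. Apply Theorem 1(b) with $\varepsilon\to0$. ∎

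As an example, take $\theta_1=1$ and $\theta_2=0.1$. At the KS threshold, one strong edge is worth exactly 100 weak edges. At the information-theoretic threshold, it can be worth anything from 10 to about 193, and $\kappa\approx19.3$. For one pattern, the two types are jointly detectable with each at 19% of its own threshold. For another, they are undetectable with each at 81%. As $\theta_2/\theta_1\to0$, the first percentage tends to zero.

## VIII. SUMMARY AND DISCUSSION

We have classified, up to scale and an arbitrarily small error, the information-theoretic phase diagrams of two assortative edge types that share a regular pattern. Two linear functions of the degrees govern them: the number of genuine edges, and the evidence against a pair with $W=0$. The KS combination $\sum_\alpha c_\alpha\theta_\alpha^2$ is one of their mixtures. It is proportional to the limit of $\ell_z/z^2$ as $z\to0$, which corresponds to a posterior close to the prior.

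This complements the algorithmic infeasibility of Ref. [6]. There, an extra edge type can be worth less than nothing to a particular algorithm. For an unrestricted observer its worth is always positive, and Theorem 1 gives the exact range.

Our patterns have a number of modules bounded only by a double exponential in a power of $r$, their degrees are large, and the test searches over all assignments. They show what cannot be ruled out from the strengths alone. We do not claim that simple patterns, such as the identity matrix, come near the extremes.

Three cases remain open. The construction needs a small $\Omega$, so it does not classify the diagrams at a fixed pattern density. For the same reason, it does not cover one assortative and one disassortative type. Finally, for $p\ge3$, Theorem 2 identifies the order, but we do not know whether every region that respects it can occur.

## APPENDIX A: REDUCTION TO THE TREE

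The argument follows Ref. [3], with part of each module revealed. In the *broadcast tree*, the root has a uniform module. A vertex with module $\sigma$ has a Poisson number of type-$\alpha$ children with mean $c_\alpha$, and each has module $\sigma'$ with probability $K_\alpha(\sigma,\sigma')/q$.

**Lemma A.** *Let the modules be pairs $(\rho,\eta)$, and let $W$ have mean $\Omega$ over $\eta'$ for every fixed $(\rho,\eta,\rho')$. Suppose that the tree, all its $\rho$, and the modules at depth $h$ carry vanishing information about $\eta$ at the root as $h\to\infty$. Then $D_N=o(N)$ and $I(\sigma_1,\sigma_2;G)\to0$.*

*Proof.* Fix $h$, and let $\mathcal B$ be the set of vertices at distance less than $h$ from vertex $1$. With high probability, the following hold:

- $|\mathcal B|\le\log N$ and $2\notin\mathcal B$;
- the module frequencies are within $N^{-1/3}$ of $1/q$;
- the ball of radius $h$, with its modules, can be coupled to the broadcast tree.

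Reveal $G$, all names $\boldsymbol\rho$, and $\eta_j$ for $j\notin\mathcal B$. The posterior of the remaining variables is proportional to the product of the $K_\alpha$ over the edges meeting $\mathcal B$, multiplied by

$$
\exp\Big[-\sum_\alpha\frac{c_\alpha}{N}\sum_{\{i,j\}\cap\mathcal B\neq\emptyset}K_\alpha(\sigma_i,\sigma_j)\Big].
$$

The rows of $K_\alpha$ have mean $1$, so this factor is constant up to $1+o(1)$. The posterior of $\eta_1$ is therefore within $o(1)$ of the tree posterior. Letting $h\to\infty$ gives $I(\eta_1;G,\boldsymbol\rho,\eta_2)\to0$, and hence $I(\eta_1,\eta_2;G,\boldsymbol\rho)\to0$.

It follows that $\mathbb E[W_{\sigma_1\sigma_2}\mid G,\boldsymbol\rho]\to\Omega$ in probability. The derivation of Eq. (5) also applies conditionally on $\boldsymbol\rho$, where the divergence is $D_N+I(\boldsymbol\rho;G)$. Both terms are therefore $o(N)$.

The names are independent and exchangeable, so $I(\rho_1,\rho_2;G)\le I(\boldsymbol\rho;G)/\lfloor N/2\rfloor\to0$. Finally,

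$$
I(\sigma_1,\sigma_2;G)\le I(\rho_1,\rho_2;G)+I(\eta_1,\eta_2;G,\boldsymbol\rho)\to0.\qquad∎
$$

When $\sum_\alpha c_\alpha<1$, the tree is finite almost surely, and the lemma applies with a constant $\rho$.

## APPENDIX B: SOFT COVERING

The following is the soft-covering bound [20,21] for random linear codes.

**Lemma B.** *Let $\chi$ be uniform on a nonempty subset $\mathcal H$ of a finite vector space over $\mathbb F_L$. Let $\Psi$ be a uniform linear map from that space to $\mathbb F_L^d$, and let $\xi\in\mathbb F_L^d$ have density $f$ relative to the uniform law, all three being independent. For every $t>0$, the expected total variation distance between the law of $\Psi\chi+\xi$ given $\Psi$ and the uniform law is at most*

$$
\sqrt{t/|\mathcal H|}+\Pr[f(\xi)>t].
$$

*Proof.* The conditional density at $y$ is $|\mathcal H|^{-1}\sum_{\chi\in\mathcal H}f(y-\Psi\chi)$. For uniform $(\Psi,y)$, the vectors $y-\Psi\chi$ are uniform and pairwise independent.

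Split $f=f\,\mathbf 1[f\le t]+f\,\mathbf 1[f>t]$, and put $\pi=\Pr[f(\xi)>t]$. The first part contributes a term with mean $1-\pi$ and variance at most $t/|\mathcal H|$. The second contributes a nonnegative term with mean $\pi$. The density is thus within $\sqrt{t/|\mathcal H|}+2\pi$ of $1$ in $L^1$, and the total variation distance is half the $L^1$ distance. ∎
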